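# Multi-critical closure of a gap with a real source: universal level statistics for triangular block Hamiltonians

Claude

*Autonomous unpublished manuscript*

## Abstract

Brézin and Hikami obtained multi-critical closures of a gap, on the scales $N^{-(2k+1)/(2k+2)}$ with $k\ge2$, only for a complex source, for which the weight is not a probability. We study Hermitian Hamiltonians with a real source and a triangular block structure. They are made of independent complex Wigner matrices with finitely valued sources, each tuned to an edge or a cusp, and coupled by independent centered random matrices. All entries have finite moments of every order. We prove that the rescaled levels near the origin converge to the inverse spectrum of an explicit random operator, built from Airy points, Pearcey points and Gaussian variables. The limit does not depend on the laws of the entries.

The family contains closures of a gap with densities $|x|^{1/5}$ and $|x|^{1/11}$, on the scales $k=2$ and $k=5$. The three simplest of these give new universality classes, which are not described by any locally bounded determinantal kernel. For the two with exponent $1/5$, the logarithm of the probability of an empty interval of length $s$ is of order $-s^{12/5}$.

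## I. INTRODUCTION

Let $H=H_0+V$, with $H_0$ deterministic and $V$ in the Gaussian unitary ensemble (GUE). Brézin and Hikami [1] found that when a gap in the spectrum closes, the density vanishes as $|x|^{1/3}$ and a new kernel governs the levels on the scale $N^{-3/4}$. The corresponding point process is now called the Pearcey process [2,3]. They also found a hierarchy of multi-critical kernels on the scales $N^{-(2k+1)/(2k+2)}$, which correspond to densities $|x|^{1/(2k+1)}$. For $k\ge2$, however, the eigenvalues of $H_0$ have to be complex. The Brownian version in [2] has complex end-points for the same reason. This leaves the question of what the level statistics of a multi-critical closure look like in a true Hermitian ensemble.

Later work showed where such a closure cannot be found. When the covariance of $V$ is bounded below ("flat") and the solution of the Dyson equation is bounded, the density vanishes only at square-root edges and cubic-root cusps [4,5]. In the complex Wigner-type class the local statistics at these points are those of Airy and Pearcey [6,7].

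Without flatness, Krüger and Renfrew [8] showed that zero blocks in a variance profile make the density *diverge* at the origin, with an exponent fixed by a longest chain of blocks. Kargin [9] studied such singularities for centered matrix semicircular elements. The related addition rule for exponents under free multiplication is studied in [10]. These works concern densities. We know of no published limit law for the levels at a closure of order $k\ge2$ in an ensemble with finitely many Wigner blocks.

In this paper we obtain such laws. We combine the chain structure of [8] with blocks which are themselves critical. The simplest example is

$$
H=\begin{pmatrix}0&a\\ a&0\end{pmatrix}+\begin{pmatrix}W&V\\ V&0\end{pmatrix},\tag{1.1}
$$

where $V$ and $W$ are independent $N\times N$ Wigner matrices. The source has eigenvalues $\pm a$, as in [1], and only the covariance of the random part has changed. There is a gap for $a>2$. We shall see that it closes at $a=2$ with a density $|x|^{1/5}$. The levels, multiplied by $N^{5/6}$, then converge to the reciprocals of the eigenvalues of the infinite matrix

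$$
\Big(\frac{\Gamma_{\mu\nu}}{x_\mu x_\nu}\Big)_{\mu,\nu\ge1},\tag{1.2}
$$

in which the $x_\mu$ are Airy points and $\Gamma$ is an independent infinite GUE matrix.

Section II defines the general model and states the results. Section III proves the main estimate on a single critical block. The known local laws lose a factor $N^\varepsilon$, and we need a bound without this loss. Sections IV, V and VI treat the density of states, the limit law and the level spacing.

## II. BLOCK HAMILTONIAN WITH A REAL SOURCE

### A. Critical blocks

An *i.i.d. matrix* will mean an $N\times N$ matrix whose entries are independent copies of $\xi/\sqrt N$, where
$$\mathbb E\xi=\mathbb E\xi^2=0,\qquad \mathbb E|\xi|^2=1 .$$
A *Wigner matrix* is Hermitian, with such entries above the diagonal. Its diagonal entries are independent copies of $\xi'/\sqrt N$, independent of the rest, with $\xi'$ real, centered and of variance one. The laws of $\xi$ and $\xi'$ do not depend on $N$ and have finite moments of all orders. They may differ from one matrix to another.

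Let $B=A+V$, where $V$ is a Wigner matrix and $A=\hat A\otimes 1_{N/d}$ for a fixed real diagonal $d\times d$ matrix $\hat A$. The size $N$ runs through the multiples of $d$. Let $\nu_a$ be the fraction of the eigenvalues of $A$ equal to $a$. The Stieltjes transform $m(z)$ of the limiting density of $B$ solves Pastur's equation

$$
m=\sum_a\frac{\nu_a}{a-z-m}.
$$

It is continuous up to the real axis, and $\sum_a\nu_a|a-z-m|^{-2}\le1$ [4].

We call $B$ *critical* if the origin belongs to the support of this density and the density vanishes there. Then $\omega=m(0)$ is real. Put
$$g_a=(a-\omega)^{-1},\qquad g=(A-\omega)^{-1},\qquad b_k=\sum_a\nu_ag_a^k .$$
In the variable $w=z+m-\omega$, Pastur's equation reads

$$
z=(1-b_2)w-b_3w^2-b_4w^3-\cdots .\tag{2.1}
$$

We must have $b_2=1$, since otherwise $m$ would be real on an interval around the origin. As $b_4>0$, only two cases remain.

| type | condition | $p$ | weight $\kappa_B$ | $e_B=\frac{p}{p+1}=\frac{1+\kappa_B}2$ | $c_B$ |
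|---|---|---|---|---|---|
| edge | $b_3\neq0$ | 2 | $1/3$ | $2/3$ | $-b_3^{1/3}$ |
| cusp | $b_3=0$ | 3 | $1/2$ | $3/4$ | $b_4^{1/4}$ |

In both cases $|m(z)-\omega|\asymp|z|^{1/p}$, and the limiting mass of $[-x,x]$ is of order $x^{1/e_B}$.

We use two published results about $B$. We write $Y\prec y$ if $\mathbb P(|Y|>N^\varepsilon y)\le N^{-K}$ for all $\varepsilon,K>0$ and large $N$.

**Local law** [6]. Let $G=(B-z)^{-1}$, with $z=i\eta$ and $N^{-e_B+\zeta}\le\eta\le1$ for a fixed $\zeta>0$. For deterministic unit vectors $u,v$,

$$
\big\langle u,\big(G-(A-z-m)^{-1}\big)v\big\rangle\prec\sqrt{\frac{\operatorname{Im}m}{N\eta}}+\frac1{N\eta}.\tag{2.2}
$$

This holds uniformly over entry laws with given bounds on their moments.

**Edge and cusp universality** [7,6]. The point process of the eigenvalues of $N^{e_B}B$ converges in law to $\{c_Bx_\mu\}$. At an edge, $\{x_\mu\}$ is the Airy point process. At a cusp it is the Pearcey point process, with the kernel of [1].

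Both limiting kernels are continuous and positive at $(0,0)$. We number the points by increasing modulus.

### B. The Hamiltonian

Fix $L\ge1$, and write $\bar i=2L+1-i$ for $1\le i\le 2L$. Choose:

- critical blocks $B_1,\dots,B_L$, with weights $\kappa_1,\dots,\kappa_L$, and set $B_{\bar i}=B_i$, $\kappa_{\bar i}=\kappa_i$;
- constants $\sigma_{ij}=\sigma_{\bar j\bar i}\ge0$ for $i<j$;
- coupling matrices $C_{ij}=C_{\bar j\bar i}^*$ for $i<j$, which are Wigner if $j=\bar i$ and i.i.d. otherwise.

Apart from these identifications, all the matrices are independent. Let $X$ be the block upper triangular matrix with
$$X_{ii}=B_i,\qquad X_{ij}=\sigma_{ij}C_{ij}\quad(i<j),$$
and let $F$ be the block permutation $i\mapsto\bar i$. The Hamiltonian is

$$
H=XF .\tag{2.3}
$$

It is Hermitian because $X_{ij}^*=X_{\bar j\bar i}$, and its mean is a real symmetric source.

A *path* is a sequence $\pi=(i_0<i_1<\dots<i_r)$, $r\ge0$, along which all the constants $\sigma$ are positive. Its weight is $\kappa(\pi)=\kappa_{i_0}+\dots+\kappa_{i_r}$. We put

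$$
\kappa=\max_\pi\kappa(\pi),\qquad e=\frac{1+\kappa}{2}.
$$

A coupling $(i,j)$ is *crossing* if $i\le L<j$. A path has at most one crossing coupling. The couplings inside either half of the index set are independent of one another and of all the crossing ones.

### C. The limit

For each $i\le L$, take an independent Airy or Pearcey process $\{x^{(i)}_\mu\}$, according to the type of $B_i$. Define on $\ell^2(\mathbb N)$

$$
D_i=D_{\bar i}=\operatorname{diag}\big(1/(c_{B_i}x^{(i)}_\mu)\big)_{\mu\ge1}.
$$

Let $\Gamma_{ij}=\Gamma_{\bar j\bar i}^*$ be infinite matrices, otherwise independent, and independent of the $D_i$. They are of GUE type with entries of variance one if $j=\bar i$, and have independent standard complex Gaussian entries otherwise. Set

$$
T_\pi=(-1)^r\,D_{i_0}\,\sigma_{i_0i_1}\Gamma_{i_0i_1}\,D_{i_1}\cdots\sigma_{i_{r-1}i_r}\Gamma_{i_{r-1}i_r}\,D_{i_r}.\tag{2.4}
$$

Finally let $\mathcal K=F\mathcal T$, where the block $\mathcal T_{ij}$ is the sum of $T_\pi$ over the paths from $i$ to $j$ of maximal weight $\kappa$.

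**Theorem 1.** *Let $H$ be any Hamiltonian of the form (2.3).*

*(a) Its limiting eigenvalue distribution is symmetric and has no atom at the origin. For some $c>0$ its density satisfies*
$$\rho(x)\sim c\,|x|^{(1-\kappa)/(1+\kappa)},\qquad x\to0 .$$

*(b) The operator $\mathcal K$ is almost surely self-adjoint and Hilbert–Schmidt. The point process of the eigenvalues of $N^eH$ converges in law, in the vague topology, to the process of the reciprocals of the nonzero eigenvalues of $\mathcal K$.*

The limit in (b) does not depend on the laws of the entries. It depends on each source only through its type and the constant $c_B$.

The density vanishes at the origin exactly when $\kappa<1$. Uncoupled blocks give $\kappa=1/3$ or $1/2$. The only other values below one are $\kappa=2/3$ and $\kappa=5/6$. To realize them we use (1.1), and also the case $L=2$ in which only $\sigma_{12}=\sigma_{34}=1$ are nonzero. Up to a permutation, the latter is

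$$
H=\begin{pmatrix}0&Y\\Y^*&0\end{pmatrix},\qquad Y=\begin{pmatrix}B_1&C\\0&B_2\end{pmatrix}.\tag{2.5}
$$

| model | blocks | density | scale | limiting levels |
|---|---|---|---|---|
| I: (1.1) | $2+V$ | $\lvert x\rvert^{1/5}$ | $N^{-5/6}$ | $1/\text{eigenvalues of }D_1\Gamma D_1$, $\Gamma$ of GUE type |
| II: (2.5) | $2+V_1,\ 2+V_2$ | $\lvert x\rvert^{1/5}$ | $N^{-5/6}$ | $\pm1/\text{singular values of }D_1\Gamma D_2$ |
| III: (2.5) | $2+V_1,\ \operatorname{diag}(\pm1)+V_2$ | $\lvert x\rvert^{1/11}$ | $N^{-11/12}$ | $\pm1/\text{singular values of }D_1\Gamma D_2$ |

In model III the two signs occur equally often. Each model is at the closure of a gap. Indeed, if the sources are multiplied by a factor larger than one, the limiting diagonal blocks of $X$ become invertible, and so does the limit of $H$.

Let $E(s)$ be the probability that the limiting process has no point in $(-s,s)$.

**Theorem 2.** *(a) As $s\to0$, one has $1-E(s)\asymp s^{1/2}$ in model I, and $1-E(s)\asymp s\log(1/s)$ in models II and III.*

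*(b) As $s\to\infty$, one has $-\log E(s)\asymp s^{12/5}$ in models I and II.*

## III. CRITICAL BEHAVIOR OF A SINGLE BLOCK

Every level of a block contributes to (1.2), with a weight $x_\mu^{-2}$. Local convergence controls the bounded range of $x_\mu$, and the local law controls the range $|x_\mu|\ge N^\varepsilon$. The next proposition shows that nothing accumulates between the two.

**Proposition 3.** *Let $B$ be a critical block with eigenvalues $\lambda_\mu$. There is a constant $C$ such that, for every $R\ge1$,*

$$
\limsup_{N\to\infty}\ \mathbb E\sum_\mu\frac1{(N^{e_B}\lambda_\mu)^2+R^2}\le C\,R^{1/p-1}.
$$

Fix $R$, and put
$$\eta=RN^{-e_B},\qquad z=i\eta,\qquad \theta=N^{e_B-1},\qquad h=\frac1{N\eta},\qquad m_N=\frac1N\operatorname{Tr}G .$$
Then $\eta^{1/p}=R^{1/p}\theta$, $h=\theta/R$ and $\theta^2\le N^{-1/2}$. The sum in the proposition equals $\operatorname{Im}m_N/(R\theta)$.

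We first extend (2.2) down to this value of $\eta$. Let $\eta_1=N^\zeta\eta$ and $G_1=G(i\eta_1)$. The resolvent identity gives

$$
|\langle u,(G-G_1)v\rangle|\le\frac{\eta_1}{\eta}\big(\operatorname{Im}\langle u,G_1u\rangle\,\operatorname{Im}\langle v,G_1v\rangle\big)^{1/2}.
$$

We apply (2.2) to $G_1$. Since $\zeta$ is arbitrary, we obtain

$$
\langle u,(G-g)v\rangle\prec\theta,\qquad \|Gu\|^2=\frac{\operatorname{Im}\langle u,Gu\rangle}{\eta}\prec\frac\theta\eta .\tag{3.1}
$$

In particular, a normalized eigenvector $\psi$ with eigenvalue in $[-\eta,\eta]$ satisfies

$$
\|\psi\|_\infty^2\le2\eta\max_j\operatorname{Im}G_{jj}\prec N^{-1}.\tag{3.2}
$$

Appendix A shows that replacing $V$ by a GUE matrix changes $\mathbb E\,m_N$ by $o(\theta)$. Proposition 3 therefore follows from the next lemma, because $h\le\eta^{1/p}$.

**Lemma 4.** *Let $V$ be a GUE matrix, and let $w=z+m_N-\omega$. For large $N$,*
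$$x:=\|w\|_{L^6}\le C(\eta^{1/p}+h),$$
*with $C$ independent of $R$ and $N$.*

*Proof.* **The equation for $w$.** Let $P_a$ be the spectral projections of $A$, and let $G_a=N^{-1}\operatorname{Tr}P_aG$. For a real linear combination $Q$ of the $P_a$, define

$$
Z_Q=\frac1N\operatorname{Tr}QVG+m_N\,\frac1N\operatorname{Tr}QG .
$$

Write $Z_a=Z_{P_a}$ and $\Delta=\max_a|Z_a|$. The identity $(A+V-z)G=1$ gives

$$
(g_a^{-1}-w)\,G_a=\nu_a-Z_a .\tag{3.3}
$$

By (3.1), $|w|$ is smaller than any fixed constant outside an event of probability $O(N^{-K})$, for every $K$. By (3.3), all the quantities involved are deterministically $O(\eta^{-2})$. The exceptional event therefore contributes negligibly to the norms below.

We solve (3.3) for $G_a$, expand in $w$, and sum over $a$ with the weights $1$ and $g_a$. Since $b_1=\omega$ and $b_2=1$, this yields

$$
z+b_3w^2+b_4w^3=Z_g+O(|w|^4+|w|\Delta),\tag{3.4}
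$$

$$
\operatorname{Im}\frac1N\operatorname{Tr}gG=b_3\operatorname{Im}w+O(|w|^2+\Delta).\tag{3.5}
$$

**The size of the errors.** Write $V=N^{-1/2}\sum_\alpha\xi_\alpha E_\alpha$, where the $E_\alpha$ are an orthonormal basis of Hermitian matrices and the $\xi_\alpha$ are standard real Gaussians. Set

$$
u_\alpha=N^{-3/2}\operatorname{Tr}E_\alpha GQ,\qquad\text{so that}\qquad\partial_\beta u_\alpha=-N^{-2}\operatorname{Tr}E_\alpha GE_\beta GQ .
$$

Since $\sum_\alpha E_\alpha ME_\alpha=(\operatorname{Tr}M)1$, the error $Z_Q$ is the Gaussian divergence $\sum_\alpha(\xi_\alpha u_\alpha-\partial_\alpha u_\alpha)$.

We have $\operatorname{Tr}GG^*=N\operatorname{Im}m_N/\eta$ and $\eta+\operatorname{Im}m_N\le|w|$. For bounded $Q$ it follows that

$$
\sum_\alpha|u_\alpha|^2\le Ch^2\eta|w|\le Ch^2|w|^2,\qquad \sum_{\alpha,\beta}|\partial_\beta u_\alpha|^2\le Ch^2|w|^2 .
$$

Meyer's inequality [11, Sec. 1.5] bounds the $L^q$ norm of a divergence by the $L^q$ norms of $|u|$ and $\|\nabla u\|_{\rm HS}$, with a constant independent of the dimension. Hence

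$$
\|\Delta\|_{L^3}\le Chx .\tag{3.6}
$$

**The edge.** Here (3.4) gives $|w|^2\le C(\eta+\Delta)$. Taking $L^3$ norms, we get $x^2\le C(\eta+hx)$, which is the claim.

**The cusp.** Here (3.6) is not sufficient for $Z_g$, and we use the exact formula

$$
\mathbb E|Z_Q|^2=\mathbb E\sum_\alpha|u_\alpha|^2+\mathbb E\sum_{\alpha,\beta}\partial_\beta u_\alpha\,\overline{\partial_\alpha u_\beta}.
$$

The last sum equals

$$
N^{-4}\operatorname{Tr}(GQG^*)\operatorname{Tr}(QG^*G)=h^2\Big(\operatorname{Im}\frac1N\operatorname{Tr}QG\Big)^2 .
$$

For $Q=g$, the leading term of (3.5) vanishes because $b_3=0$. This is a Gaussian form of the cusp fluctuation averaging of [6]. We obtain

$$
\|Z_g\|_{L^2}\le C\big(h\sqrt{\eta x}+hx^2+h^2x\big)\le C(\eta+hx^2+h^2x).
$$

Equation (3.4) now gives $|w|^3\le C(\eta+|Z_g|+|w|\Delta)$. We take $L^2$ norms, and use Hölder's inequality and (3.6) for the last term. The result is
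$$x^3\le C(\eta+hx^2+h^2x),$$
and therefore $x\le C(\eta^{1/3}+h)$. ∎

## IV. DENSITY OF STATES NEAR THE ORIGIN

We prove Theorem 1(a). By asymptotic freeness [12], the Wigner and i.i.d. matrices converge jointly to free semicircular and circular elements, free from the sources, in a tracial von Neumann algebra with trace $\tau$. In this section $B_i$, $X$ and $H$ denote these limits. The $B_i$ have no kernel, so $X$ and $H$ have inverses, which are unbounded affiliated operators.

Let $\mu_t(a)$ be the generalized singular values of $a$, that is, the decreasing rearrangement of $|a|$. We use their standard properties [13], in particular $\mu_{s+t}(a+b)\le\mu_s(a)+\mu_t(b)$. All estimates are for $t\to0$.

**Lemma 5.** *Suppose that $\mu_t(a)\asymp t^{-\alpha}$ and $\mu_t(b)\asymp t^{-\beta}$, with $\alpha,\beta>1/2$. Let $y$ be a standard circular or semicircular element, free from the algebra generated by $a$ and $b$. Then*
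$$\mu_t(ayb)\asymp t^{1/2-\alpha-\beta}.$$

*Proof.* Let $P$ and $Q$ be the spectral projections of $|a|$ above $t^{-\alpha}$ and of $|b^*|$ above $t^{-\beta}$. Both have trace of order $t$.

For the upper bound, put $a'=a(1-P)$ and $b'=(1-Q)b$. The difference $ayb-a'yb'$ has rank $O(t)$. Freeness gives
$$\|a'yb'\|_2=\|a'\|_2\|b'\|_2\le Ct^{1-\alpha-\beta}.$$
Thus $\mu_{Ct}(ayb)\le t^{-1/2}\|a'yb'\|_2\le Ct^{1/2-\alpha-\beta}$.

For the lower bound, note that $\mu_s(ayb)\ge t^{-\alpha-\beta}\mu_s(PyQ)$. The operator $PyQ$ has rank $O(t)$, and $\|PyQ\|_2^2=\tau(P)\tau(Q)\asymp t^2$. Its norm is $O(\sqrt t)$, since the compression of $y$ by $P\vee Q$ has norm $2\sqrt{\tau(P\vee Q)}$. Consequently

$$
ct^2\le C\varepsilon t^2+Ct\,\mu_{\varepsilon t}(PyQ)^2 .
$$

For a small fixed $\varepsilon$ this gives $\mu_{\varepsilon t}(PyQ)\ge c'\sqrt t$. ∎

Let $\kappa_{ij}$ be the largest weight of a path from $i$ to $j$. If there is no such path, then $(X^{-1})_{ij}=0$. Otherwise we claim that

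$$
\mu_t\big((X^{-1})_{ij}\big)\asymp t^{-(1+\kappa_{ij})/2}.\tag{4.1}
$$

For $i=j$ this follows from (2.1). We proceed by induction on $j-i$. Choose $q$ with $i\le q<j$, taking $q=L$ if $i\le L<j$. Triangularity gives

$$
(X^{-1})_{ij}=-\sum_{i\le k\le q<l\le j}(X^{-1})_{ik}\,X_{kl}\,(X^{-1})_{lj}.\tag{4.2}
$$

By the choice of $q$, the couplings $X_{kl}$ in this sum are free from all the outer factors. Lemma 5 assigns to each nonzero term the exponent $(1+\kappa_{ik}+\kappa_{lj})/2$. The largest of these is $(1+\kappa_{ij})/2$, which proves the upper bound.

The terms cannot cancel. Multiply one coupling by a fourth root of unity, or by a sign if it is self-adjoint. This leaves the distribution of the sum unchanged. Averaging against the inverse root isolates the corresponding term. The value $\mu_{4t}$ of that term is therefore at most the value $\mu_t$ of the sum, and (4.1) follows.

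We conclude that $\mu_t(H^{-1})\asymp t^{-e}$. Equivalently, the mass of $[-x,x]$ is of order $x^{1/e}$.

The distribution is symmetric. Indeed, conjugating by $\operatorname{diag}(1_L,-1_L)$ and changing the signs of the crossing couplings turns $H$ into $-H$.

After the blocks are subdivided according to the sources, $H$ is a matrix of linear polynomials in free semicircular elements. Its Stieltjes transform is then algebraic [14], so the density has a Puiseux expansion on each side of the origin. Its leading exponent must be $1/e-1=(1-\kappa)/(1+\kappa)$. This proves Theorem 1(a).

## V. UNIVERSALITY

We now prove Theorem 1(b). The Airy and Pearcey processes almost surely have no point at the origin, so all the $B_i$ are invertible with probability tending to one. We work on this event.

Write $B_i=U_i\Lambda_iU_i^*$, with the eigenvalues in order of increasing modulus, and take $U_{\bar i}=U_i$. Define

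$$
D_i^N=(N^{e_{B_i}}\Lambda_i)^{-1},\qquad \Gamma^N_{ij}=\sqrt N\,U_i^*C_{ij}U_j .
$$

We extend these matrices by zero to $\ell^2(\mathbb N)$, and define $T_\pi^N$ by (2.4). The block diagonal matrix $U=\operatorname{diag}(U_i)$ commutes with $F$. The expansion of the inverse of a triangular matrix gives the exact identity

$$
(U^*X^{-1}U)_{ij}=\sum_{\pi:\,i\to j}N^{(1+\kappa(\pi))/2}\,T^N_\pi .\tag{5.1}
$$

It is enough to show that the $T_\pi^N$ converge jointly in law to the $T_\pi$, in Hilbert–Schmidt norm.

**Truncation.** Let $D_i^{N,R}$ retain only the eigenvalues with $N^{e_{B_i}}|\lambda|\le R$, and let $T_\pi^{N,R}$ be the corresponding product. Proposition 3 gives

$$
\limsup_N\mathbb E\|D_i^N-D_i^{N,R}\|_{\rm HS}^2\le CR^{-1/2}.\tag{5.2}
$$

By edge and cusp universality, the finite-rank matrices $D_i^{N,R}$ converge jointly in law to the truncations $D_i^R$ of the $D_i$. Together with (5.2), this shows that $\|D_i^N\|_{\rm HS}$ is tight. Fatou's lemma gives (5.2) for the limit as well, so each $D_i$ is Hilbert–Schmidt.

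**Propagation along a path.** Condition on all the $B_i$. The entries of each $\Gamma^N_{ij}$ are then centered and orthonormal in $L^2$. For matrices $S,S'$ which are conditionally independent of $\Gamma_{ij}^N$, we therefore have

$$
\mathbb E\big(\|S\,\Gamma^N_{ij}\,S'\|_{\rm HS}^2\,\big|\,S,S'\big)=\|S\|_{\rm HS}^2\|S'\|_{\rm HS}^2.\tag{5.3}
$$

Cut a path at its crossing coupling if it has one, and at any coupling otherwise. Up to a constant, this writes $T_\pi^N$ as $S\Gamma S'$, where $S$ and $S'$ belong to shorter paths and are conditionally independent of $\Gamma$. The truncation error is

$$
(S-S^R)\,\Gamma S'+S^R\,\Gamma\,(S'-S'^R).
$$

Induction on the length of the path, with (5.3) and Markov's inequality, shows two things. The norms $\|T^N_\pi\|_{\rm HS}$ and $\|T^{N,R}_\pi\|_{\rm HS}$ are tight, uniformly in $R$. Moreover, for every $\varepsilon>0$,

$$
\lim_{R\to\infty}\limsup_{N\to\infty}\mathbb P\big(\|T^N_\pi-T_\pi^{N,R}\|_{\rm HS}>\varepsilon\big)=0.\tag{5.4}
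$$

The same argument applies to the infinite Gaussian matrices. It defines $T_\pi$ as the Hilbert–Schmidt limit in probability of its truncations $T_\pi^R$.

**The truncated products.** For fixed $R$, the products $T_\pi^{N,R}$ involve a tight number of entries

$$
(\Gamma^N_{ij})_{\mu\nu}=\sum_{a,b}\overline{(U_i)_{a\mu}}\,(U_j)_{b\nu}\,\sqrt N\,(C_{ij})_{ab}.
$$

Given the $B_i$, these are linear forms in independent variables. Their second moments are exactly those of the corresponding entries of $\Gamma_{ij}$. By (3.2), their largest coefficient tends to zero with probability tending to one.

Lyapunov's central limit theorem shows that their conditional joint law converges to the Gaussian one. This limit does not depend on the conditioning, so it is independent of the $D_i^R$. Thus the $T_\pi^{N,R}$ converge jointly to the $T_\pi^R$. By (5.4), the $T_\pi^N$ converge jointly to the $T_\pi$.

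**Conclusion.** Divide (5.1) by $N^e$. Only the paths of maximal weight survive, and

$$
N^{-e}\,U^*H^{-1}U\ \longrightarrow\ \mathcal K
$$

in law, in Hilbert–Schmidt norm. In particular $\mathcal K$ is self-adjoint. By Weyl's inequality, the ordered positive and negative eigenvalues converge jointly. The eigenvalues of $N^eH$ in a bounded interval are the reciprocals of the eigenvalues of $N^{-e}H^{-1}$ outside a neighborhood of zero. This proves Theorem 1(b).

## VI. LEVEL SPACING

We prove Theorem 2. In all three models

$$
E(s)=\mathbb P\big(\|D\Gamma D'\|\le1/s\big).
$$

In model I, $D'=D$ and $\Gamma$ is of GUE type. In models II and III, $D$ and $D'$ are independent and $\Gamma$ has independent entries. All the constants $c_B$ have modulus one.

### A. Small intervals

The kernels are continuous and positive at the origin. The first two correlation functions then give
$$\mathbb P(|x_1|\le r)\asymp r,\qquad r\le1 .$$
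They also give $\mathbb E\sum_{|x_\mu|>r}x_\mu^{-2}\le C/r$, where the points with $|x_\mu|>1$ are controlled by (5.2). Taking $r=1/u$, we find $\mathbb P(\|D\|_{\rm HS}>u)\le C/u$, and likewise for $D'$.

For the lower bound we use the first matrix element,
$$\|D\Gamma D'\|\ge\frac{|\Gamma_{11}|}{|x_1x_1'|}.$$
For the upper bound, (5.3) gives

$$
1-E(s)\le\mathbb E\min\big(1,\ s^2\|D\|_{\rm HS}^2\|D'\|_{\rm HS}^2\big).
$$

The square of a variable with a tail of order $1/u$ has a tail of order $u^{-1/2}$. The product of two independent such variables has a tail of order $u^{-1}\log u$. Both bounds therefore have the orders stated in Theorem 2(a).

### B. Large intervals

In models I and II only Airy points occur. Their negatives are the eigenvalues $\Lambda_1<\Lambda_2<\cdots$ of the stochastic Airy operator [15]

$$
\mathcal A=-\frac{d^2}{dy^2}+y+\sqrt2\,b'(y)
$$

on the half-line with a Dirichlet condition, where $b$ is a Brownian motion. We use its variational characterization. We also use the estimate of [15, Sec. 2] that, for an almost surely finite $C_0$ and all $f$ in the form domain,

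$$
\Big|\sqrt2\int f^2\,db\Big|\le\frac12\int(f'^2+yf^2)+C_0\int f^2.\tag{6.1}
$$

**Upper bound on $E(s)$.** Divide $[0,3n^{2/3}]$ into $3n$ intervals of length $n^{-1/3}$. On each one put a normalized rescaled copy $f_j$ of a fixed smooth bump. The quadratic form of $\mathcal A$ at $f_j$ is $O(n^{2/3})$ plus a centered Gaussian variable of variance $O(n^{1/3})$.

These Gaussian variables are independent, and each exceeds $n^{2/3}$ with probability at most $e^{-cn}$. Outside an event of probability $8^ne^{-cn^2}$, at most $n$ of them do so. Since the supports are disjoint, the min-max principle then gives $\Lambda_{2n}\le Cn^{2/3}$.

On the other side, the expected number of Airy points above $n^{2/3}$ is at most $e^{-cn}$. By Hadamard's inequality for the correlation functions, the probability of having $n$ such points is at most $e^{-cn^2}$.

Thus, except with probability $e^{-c'n^2}$, each Airy process has at least $n$ points of modulus at most $Cn^{2/3}$. Let $\Gamma_n$ be the $n\times n$ corner of $\Gamma$. The lower tail of a chi-square variable gives
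$$\|\Gamma_n\|\ge n^{-1/2}\|\Gamma_n\|_{\rm HS}\ge\tfrac12\sqrt n ,$$
except with probability $e^{-cn^2}$. Outside these exceptional events,

$$
\|D\Gamma D'\|\ge c\,n^{-4/3}\sqrt n=c\,n^{-5/6}.
$$

Taking $n$ to be a small multiple of $s^{6/5}$ gives $E(s)\le\exp(-cs^{12/5})$.

**Lower bound on $E(s)$.** Choose a deterministic $C_0$ for which the event $\Omega$ that (6.1) holds has probability at least $1/2$. This event is invariant under $b\to-b$. Let
$$v(y)=\tfrac12(n^{2/3}-y)_+ .$$
The Cameron–Martin formula and the symmetry of $\Omega$ give

$$
\mathbb P\Big(b-\tfrac1{\sqrt2}\textstyle\int_0^{\,\cdot}v\in\Omega\Big)\ge\tfrac12\exp\Big(-\tfrac14\int v^2\Big)\ge\tfrac12e^{-Cn^2}.
$$

On this event, in the sense of quadratic forms,

$$
\mathcal A\ge\frac12\Big(-\frac{d^2}{dy^2}+\max(y,n^{2/3})\Big)-C_0 .
$$

The eigenvalues of $-d^2/dy^2+y$ grow as $\mu^{2/3}$. For large $n$ it follows that $\Lambda_\mu\ge c(n+\mu)^{2/3}$ for all $\mu$. Hence
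$$\|D\|\le Cn^{-2/3},\qquad \|D\|_{\rm HS}\le Cn^{-1/6}.$$
In model II we impose the same event independently for $D'$.

Chevet's inequality [16] applies to a matrix with independent Gaussian entries, and hence to its Hermitian part. It gives

$$
\mathbb E\big(\|D\Gamma D'\|\,\big|\,D,D'\big)\le C\big(\|D\|\,\|D'\|_{\rm HS}+\|D\|_{\rm HS}\|D'\|\big)\le Cn^{-5/6}.
$$

Take $n$ to be a large multiple of $s^{6/5}$. By Markov's inequality, the conditional probability that $\|D\Gamma D'\|\le1/s$ is at least $1/2$. Therefore $E(s)\ge\exp(-Cs^{12/5})$, and Theorem 2 is proved.

## VII. SUMMARY AND DISCUSSIONS

We have found the limiting level statistics at the origin for all Hamiltonians of the form (2.3). The multi-critical scales $k=2$ and $k=5$ of [1] occur in this family with a real source and a true probability distribution. For $k=2$ a single parameter has to be tuned.

The limits are not the formal multi-critical kernels of [1]. A determinantal process with a locally bounded kernel has $1-E(s)=O(s)$, and Theorem 2(a) excludes this for models I–III. Their microscopic mean density is unbounded near the origin, although the macroscopic density vanishes there. Theorem 2(a) also shows that models I and II have different limits, so the exponent of the density does not determine the universality class.

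One feature of [1] does persist. The unfolded length $\tilde s$, obtained by integrating the density $|x|^{1/5}$, is of order $s^{6/5}$. Theorem 2(b) says that $-\log E$ is of order $\tilde s^{\,2}$. This is the Gaussian decay that the Padé analysis in [1] suggested for the ordinary cusp.

We have not determined the constant in this decay, nor proved the corresponding law for model III. The proofs use the independence of the couplings from the critical blocks, and they cover only the complex symmetry class. The scales $k=3$, $k=4$ and $k\ge6$ do not occur in the family (2.3).

## APPENDIX A: COMPARISON WITH THE GAUSSIAN BLOCK

We keep the notation of Section III, except that $a,b$ now denote matrix indices and $g_a$ the diagonal entries of $g$. The argument is a standard cumulant comparison.

Let $V_t=\sqrt t\,V+\sqrt{1-t}\,V'$, with $V'$ an independent GUE matrix. The bounds (3.1) hold for $A+V_t$, uniformly in $t\in[0,1]$. By the Cauchy–Schwarz inequality they imply

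$$
\langle u,G^2v\rangle\prec\theta/\eta .\tag{A1}
$$

Consider a derivative of $m_N$ of order $k$ with respect to the real and imaginary parts of the entry $(a,b)$. It is $N^{-1}$ times a finite linear combination of products. Each product contains one entry of $G^2$ and $k-1$ entries of $G$, and the indices $a$ and $b$ each occur $k$ times. Such a derivative is $O_\prec(\theta h)$.

This bound persists when that single entry is changed by $O_\prec(N^{-1/2})$. Indeed, the resolvent identity preserves the bounds $|G_{ab}|\prec1$ and $\|Ge_a\|^2\prec\theta/\eta$. Exceptional events do not affect expectations, since $\|G\|\le1/\eta$ and all moments are finite.

In the cumulant expansion of $\frac d{dt}\mathbb E\,m_N$, the second-order terms cancel. The fourth-order remainder is of size $N^2\cdot N^{-2}\theta h$. The third-order terms from the diagonal are of size $N\cdot N^{-3/2}\theta h$. There remain finitely many sums

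$$
N^{-5/2}\sum_{a<b}\mathbb E\,\Pi_{ab},
$$

with bounded coefficients, where $\Pi_{ab}$ is a product of three factors as above. We show that

$$
\sum_{a<b}\Pi_{ab}\prec N^{3/2}\,\theta/\eta .\tag{A2}
$$

A contribution of size $\theta^2\cdot\theta/\eta$ per pair is acceptable, because $N^2\theta^2\le N^{3/2}$. The number of off-diagonal factors in $\Pi_{ab}$ is odd. Up to exchanging $a$ and $b$ or transposing a factor, there are three cases.

1. All three factors are off-diagonal. Then $\Pi_{ab}\prec\theta^3/\eta$ by (3.1) and (A1).

2. $\Pi_{ab}=(G^2)_{ab}G_{aa}G_{bb}$. Up to $O_\prec(\theta^3/\eta)$, this equals
$$(G^2)_{ab}\,G_{aa}\,g_b+(G^2)_{ab}\,g_a\,(G_{bb}-g_b).$$
Sum the first term over $b$ first, and the second over $a$ first. Each inner sum is a matrix element of $G^2$ between a coordinate vector and a deterministic vector of norm $O(\sqrt N)$. By (A1) it is $O_\prec(\sqrt N\theta/\eta)$, and the outer sum gives (A2).

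3. $\Pi_{ab}=(G^2)_{aa}G_{ab}G_{bb}$. Up to $O_\prec(\theta^3/\eta)$, we may replace $G_{bb}$ by $g_b$. Then $\sum_{b>a}G_{ab}g_b\prec\sqrt N\theta$ by (3.1), and (A2) follows.

Thus $\big|\frac d{dt}\mathbb E\,m_N\big|\le N^\varepsilon\theta h$ for every $\varepsilon>0$ and large $N$. Since $h\le N^{-1/4}$, integration over $t$ shows that $\mathbb E\,m_N$ changes by $o(\theta)$, as used in Section III.
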